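# Convex coordinate-independent sparse estimation and the joint selection of variables and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-independent sparse estimation (CISE) selects variables in sufficient dimension reduction by solving a nonconvex problem on a Grassmann manifold, for a dimension that must be supplied. We ask whether the manifold is needed. After a change of criterion that preserves the unpenalized estimator, relaxing the orthogonality constraint gives a convex program, and the Lagrange multiplier of that constraint selects the dimension. The program exploits sparsity and low dimension jointly. With $q$ relevant predictors out of $p$, a central subspace of dimension $d$ and $r$ basis functions of the response, its squared error is of order
$$\{d(q+r)+q\log p+q\sqrt{r\log p}\}/n.$$
The predictors may be correlated, and no condition on signal strength is needed. By contrast, least squares with any sum of group lasso and nuclear norm penalties can incur error of order $\min(qr,p)/n$. The results extend to sparse reduced-rank regression, where a second run of the program attains the minimax rate as soon as the signal dominates the error of the first.

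## 1. Introduction

Let $y$ be a response and $x\in\mathbb R^p$ a vector of predictors. Sufficient dimension reduction (SDR) seeks the central subspace, the smallest subspace $\mathcal S$ such that $y$ and $x$ are independent given the projection $P_{\mathcal S}x$ [Cook (1998)]. We write $d$ for its dimension and $q$ for the number of predictors it involves. Sliced inverse regression [SIR; Li (1991)] and principal fitted components [PFC; Cook (2007)] estimate it from the covariances of $x$ with $r$ functions of $y$. The number $r$ is large when there are many slices, classes or responses.

Chen, Zou and Cook (2010) introduced CISE to make such estimates sparse. They penalize the row norms of a basis matrix under an orthogonality constraint, and prove an oracle property for a local minimizer when $p$ is fixed and $d$ is known. Problems of this form are still treated by nonconvex methods [Li et al. (2026)]. High-dimensional theory for sparse SIR was developed by Tan et al. (2018), Lin, Zhao and Liu (2019), Tan, Shi and Yu (2020) and Lin et al. (2021), mainly with a small number of slices in view. Zeng, Mai and Zhang (2024) select variables and dimension together by adding a group lasso penalty and a nuclear norm penalty to a quadratic loss.

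The effect of large $r$ is better understood in reduced-rank regression, where a $p\times r$ coefficient matrix has rank $d$ and $q$ nonzero rows. In units of the noise variance, the minimax squared error is $d(q+r)+q\log(ep/q)$ [She (2017), Ma, Ma and Sun (2020)]. Bunea, She and Wegkamp (2012) approach this rate with global minimizers of nonconvex criteria. The algorithms of Ma, Ma and Sun (2020) and Yu, Gupta and Kolar (2020) need a signal strong enough to give a good starting value.

Convex methods have been less successful. In recovery from generic measurements, combinations of the two norms do no better in order than the better of them [Oymak et al. (2015), Kliesch, Szarek and Jung (2019)]. The tighter norms of Richard, Obozinski and Vert (2014) are hard to compute. Bahmani and Romberg (2016) use two convex stages and a nested measurement scheme.

In this article we ask what becomes of CISE when the manifold is replaced by its convex hull and the dimension is left free. For a square-root version of the criterion, the answer is a tractable convex program that exploits both structures at once. We know of no earlier program of this kind with such a guarantee for correlated predictors. Table 1 compares the rates.

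**Table 1.** *Squared prediction error, in units of the noise variance*

| Method | Convex | Order of the error |
|---|---|---|
| Group lasso | yes | $q(r+\log p)$ |
| Nuclear norm penalty | yes | $d(p+r)$ |
| Any sum of the two, for $d=1$ (Theorem 4) | yes | at least $\min(qr,p)$ |
| Bunea, She and Wegkamp (2012) | no | $d(r+q\log p)$ |
| Convex CISE (Theorem 1) | yes | $d(q+r)+q\log p+q\sqrt{r\log p}$ |

Section 2.1 reviews CISE, and Section 2.2 introduces the convex program and its dual. Section 2.3 concerns computation. Section 2.4 gives the main theorems, and Section 2.5 treats tuning. Section 3 proves that the usual penalized methods cannot match the new one. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. Theory and methodology

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The sum of the Euclidean row norms is $\|A\|_{2,1}$, and $\|A\|_{(k)}$ is the Euclidean norm of the $k$ largest singular values. The $j$th row of $A$, written as a column, is $A_j$, and $A_T$ consists of the rows in $T$. For the design matrix only, $X_T$ consists of the columns in $T$. The projection onto the column space of $A$ is $P_A$.

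### 2.1. Motivation: CISE revisited

Let $X$ be the $n\times p$ matrix of centered predictors, with columns scaled to unit length. Let the columns of the $n\times r$ matrix $Y$ be an orthonormal basis for the centered slice indicators, or for the centered PFC basis functions. Put
$$N=X^TX,\qquad B=X^TY,\qquad M=BB^T.$$
Then $M$ is the SIR or PFC kernel matrix, and CISE solves
$$\min_V\ \Big\{-\operatorname{tr}(V^TMV)+\sum_j\theta_j\|V_j\|\Big\}\quad\text{subject to } V^TNV=I_d. \tag{2.1}$$

Replacing the constraint by $V^TNV\preceq I_d$ does not make (2.1) convex, because its first term is concave. Consider instead
$$\min_V\ \Big\{-\operatorname{tr}\{(V^TMV)^{1/2}\}+\sum_j\theta_j\|V_j\|\Big\}\quad\text{subject to } V^TNV=I_d. \tag{2.2}$$
Without the penalty, both problems are solved by the $d$ leading generalized eigenvectors of $M$ relative to $N$, by the Poincaré separation theorem. The advantage of (2.2) is that
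$$\operatorname{tr}\{(V^TMV)^{1/2}\}=\|B^TV\|_*=\max_{O}\operatorname{tr}(B^TVO) \tag{2.3}$$
when $V$ has $r$ columns, where $O$ ranges over the orthogonal matrices. A coordinate-independent penalty takes the same value at $V$ and $VO$. The rotation can therefore be absorbed into $V$, which leaves a linear term.

### 2.2. A convex coordinate-independent program

For $\theta>0$ and $\gamma\ge0$, let
$$\phi(V)=\sum_{j=1}^p h(\|V_j\|),\qquad h(t)=\int_0^t\max(\theta,\gamma s)\,ds.$$
The main case is $\gamma=0$, which gives the CISE penalty $\theta\|V\|_{2,1}$. Positive $\gamma$ gives a row-wise form of the reversed Huber penalty of Owen (2007), and is useful for selecting the dimension exactly. We define *convex CISE* by
$$\min_{V\in\mathbb R^{p\times r}}\ \{-\operatorname{tr}(B^TV)+\phi(V)\}\quad\text{subject to } V^TNV\preceq I_r. \tag{2.4}$$
This program does not involve $d$, and $N$ may be singular.

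A *solution* is a minimizer $\hat V$ together with a Lagrange multiplier $\hat\Lambda$. Equivalently, it is a pair such that
$$\hat V^TN\hat V\preceq I_r,\qquad \hat\Lambda\succeq0,\qquad \hat V^TN\hat V\hat\Lambda=\hat\Lambda,\qquad B-N\hat V\hat\Lambda\in\partial\phi(\hat V). \tag{2.5}$$
Our estimates are
$$\hat\Theta=\hat V\hat\Lambda,\qquad \hat d=\operatorname{rank}\hat\Lambda,\qquad \hat S=\{j:\hat V_j\ne0\}.$$
The column space of $\hat\Theta$ estimates the central subspace. It has dimension $\hat d$ and involves only the variables in $\hat S$.

Let $\psi(u)=(\|u\|^2-\theta^2)_+/(2\gamma)$. When $\gamma=0$, this is read as $0$ for $\|u\|\le\theta$ and $+\infty$ otherwise.

**Proposition 1.** *Solutions exist, and each has the following properties.*

(i) *$\hat V$ is a global minimizer of $-\operatorname{tr}\{(V^TMV)^{1/2}\}+\phi(V)$ subject to $V^TNV\preceq I_r$.*

(ii) *$\hat\Theta$ minimizes $\|X\Theta\|_*+\sum_j\psi\{(B-N\Theta)_j\}$. In particular, for $\gamma=0$ it solves*
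$$\min_\Theta\|X\Theta\|_*\quad\text{subject to } \max_j\|\{X^T(Y-X\Theta)\}_j\|\le\theta. \tag{2.6}$$

(iii) *Suppose $\gamma=0$ and $\hat d\ge1$. Let $W$ be an orthonormal basis of the range of $\hat\Lambda$, and put $M_1=BWW^TB^T$. Then $\hat VW$ is a global solution of* (2.2) *with dimension $\hat d$, kernel $M_1$ and weights*
$$\theta_j=\{\theta^2-(M-M_1)_{jj}\}^{1/2}.$$

Thus the orthogonality constraint is dual to a nuclear norm. For $r=1$, (2.6) is the dual form of the lasso [Osborne, Presnell and Turlach (2000)]. Gaynanova, Booth and Wells (2017) study a related one-direction problem with a relaxed constraint.

Part (iii) explains the gain for large $r$. To exclude irrelevant variables, $\theta^2$ must cover the noise in all $r$ columns of $B$. The program subtracts from $\theta^2$ the noise in the directions it discards, and only the remainder shrinks the directions it keeps.

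### 2.3. Algorithm

The constraint in (2.4) says that $\|XV\|\le1$, and $h$ is second-order cone representable. Hence (2.4) is a semidefinite program of polynomial size. It also fits the primal–dual method of Chambolle and Pock (2011), whose proximal steps shrink rows and soft-threshold singular values. The dual variable attached to $XV$ is $\hat F=X\hat\Theta$, and $\hat\Lambda=(\hat F^T\hat F)^{1/2}$. The theory below applies to every exact solution.

### 2.4. The joint rate and the dimension

Let $\Theta_0$ be a $p\times r$ target of rank at most $d$, whose rows vanish outside a set $S$ of size $q$. Here $1\le d\le\min(q,r)$. Choose an $r\times d$ matrix $W_0$ with orthonormal columns such that $\Theta_0=\Theta_0W_0W_0^T$. Fix $L\ge\max(1,\log p)$, and put
$$e=X^T(Y-X\Theta_0),\qquad \ell=d+L+\sqrt{rL}.$$
Let $\lambda$ be the square of the $d$th singular value of $X\Theta_0$. The assumptions involve a constant $\kappa\ge1$, a noise level $\sigma>0$ and an integer $m$, which may exceed $p$.

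**Assumption 1.** $\kappa^{-1}\|v\|\le\|Xv\|\le\kappa\|v\|$ for every $v$ with at most $m$ nonzero entries.

**Assumption 2.** For every $T$ with $|T|\le m$:

(a) $\max_j\|e_j\|^2\le\sigma^2(r+\kappa\ell)$;

(b) $\sum_{j\in T}(\sigma^2r-\|e_j\|^2)_+\le\kappa\sigma^2(dr+|T|\ell)$;

(c) $\|e_T\|_{(k)}^2\le\kappa\sigma^2\{kr+|T|(k+L)\}$ for $k=1$ and $k=d$;

(d) $\|e_TW_0\|_F^2\le\kappa\sigma^2|T|(d+L)$.

Assumption 1 is the sparse Riesz condition of Zhang and Huang (2008). We verify both assumptions in two models.

*The SDR model.* The pairs $(x_i,y_i)$ are i.i.d., and $X$ and $Y$ are as in Section 2.1. More generally, $Y$ may be any function of $y_1,\dots,y_n$ with $r$ centered orthonormal columns. Let $\Sigma=\operatorname{Var}(x)$, and let $V_0$ be a basis of the central subspace with $V_0^T\Sigma V_0=I_d$. We require three conditions.

1. The vector $z=(I_p-\Sigma V_0V_0^T)(x-Ex)$ is normal and independent of $(V_0^Tx,y)$.
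2. Every standardized linear combination $u$ of $x$ satisfies $E\exp(u^2/K)\le2$.
3. The correlation matrix of any $m$ or fewer predictors has its eigenvalues in $[1/K,K]$.

The first condition holds for every regression with normal predictors, and also under the PFC model; see the Appendix. Let $U$ be the centered $n\times d$ matrix with rows $V_0^Tx_i$, and let $s_j^2$ be the sample variance of the $j$th predictor, with divisor $n$. Set
$$\Theta_0=\sqrt n\,\operatorname{diag}(s_j)\,V_0U^+Y,\qquad \sigma^2=1/n,$$
where $U^+$ is the pseudoinverse. Then $X\Theta_0=P_UY$ is the fit that we would compute if the central subspace were known. The number $\lambda$ is the $d$th squared sample canonical correlation between $U$ and $Y$. If $\lambda>0$, the columns of $\Theta_0$ span the central subspace in the standardized coordinates.

*The regression model.* Here $X$ is fixed, has columns of unit length and satisfies Assumption 1 with constant $K$. The entries of $Y-X\Theta_0$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.

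**Proposition 2.** *There are constants $\kappa$ and $C$, depending only on $K$, such that Assumptions 1 and 2 hold with probability at least $1-C\exp(-L)$ in the regression model. The same is true in the SDR model if $n\ge C\min(m,p)L$.*

The theorems are deterministic consequences of the two assumptions, and their constants depend only on $\kappa$. Write
$$\theta^2=\sigma^2(r+\tau),\qquad \epsilon^2=\sigma^2(dr+q\tau)+d\gamma^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_1$ such that, if $\tau\ge C_1\ell$ and $m>C_1\epsilon^2/(\sigma^2\tau)$, every solution satisfies*
$$\|X(\hat\Theta-\Theta_0)\|_F^2\le C_1\epsilon^2,\qquad |S\cup\hat S|\le C_1\epsilon^2/(\sigma^2\tau).$$

By Assumption 1, the error bound also holds for $\|\hat\Theta-\Theta_0\|_F^2$, up to a factor $\kappa^2$. Taking $\gamma=0$, $L\asymp\log p$ and $\tau\asymp\ell$ gives
$$\|X(\hat\Theta-\Theta_0)\|_F^2\lesssim\sigma^2\{d(q+r)+q\log p+q\sqrt{r\log p}\}. \tag{2.7}$$
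No condition is placed on the singular values or the row norms of $\Theta_0$. In the regression model, (2.7) is the minimax rate whenever $r\gtrsim(q/d)^2\log p$ or $r\lesssim\log p$, provided that $\log(ep/q)\asymp\log p$.

The next theorem shows that the multiplier has the correct rank, without any thresholding of its eigenvalues.

**Theorem 2.** *Under the conditions of Theorem 1, $\hat d\le d$ whenever*
$$\max(\theta,\gamma)^2>2\kappa^5\sigma^2(r+|\hat S|L). \tag{2.8}$$
*Moreover, there is a constant $C_2$ with the following properties.*

(i) *Inequality* (2.8) *holds if $\tau\ge C_2dL$ and $\max(\theta,\gamma)^2\ge C_2\sigma^2(r+qL)$.*

(ii) *If* (2.8) *holds and $\lambda\ge C_2\epsilon^2$, then $\hat d=d$ and $\|P_{\hat\Theta}-P_{\Theta_0}\|_F^2\le C_2\epsilon^2/\lambda$.*

For example, take $\tau\asymp\ell+dL$ and $\gamma^2\asymp\sigma^2(r+qL)$. One convex program then yields a sparse estimate of rank at most $d$, with error of order $\sigma^2\{d(r+qL)+q\sqrt{rL}\}$.

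A second run removes the last term. Let $\hat W$ contain $d$ leading orthonormal eigenvectors of $\hat\Lambda$. In the situation of Theorem 2(ii), this is a basis of the range of $\hat\Lambda$, so $d$ need not be known. Let $(\tilde V,\tilde\Lambda)$ solve (2.4) with $Y\hat W$ in place of $Y$, with $\gamma=0$ and with $\theta^2=\sigma^2\tau'$. Projecting the response and refitting is the device used by Ma, Ma and Sun (2020). Here both runs use the same sample.

**Theorem 3.** *Assume the conditions of Theorem 1. There is a constant $C_3$ such that the following statements hold if $C_3(d+L)\le\tau'\le\tau$, $m>C_3(q+r/\tau')$ and $\lambda\ge C_3\epsilon^2$.*

(i) *$\tilde V^TN\tilde V=I_d$, and $\tilde V$ is a global solution of* (2.2) *with kernel $B\hat W\hat W^TB^T$ and weights $\theta_j=\sigma\sqrt{\tau'}$.*

(ii) $\|P_{\tilde V}-P_{\Theta_0}\|_F^2\le C_3\sigma^2(q\tau'+r\epsilon^2/\lambda)/\lambda$.

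(iii) $\|P_{X\tilde V}Y-X\Theta_0\|_F^2\le C_3\sigma^2(dr+q\tau')$.

With $\tau'\asymp d+\log p$, part (iii) is the minimax rate in the regression model, under the same proviso on $q$. With $\gamma=0$, the required signal is
$$\lambda/\sigma^2\gtrsim d(q+r)+q\log p+q\sqrt{r\log p}.$$
For comparison, Bunea, She and Wegkamp (2012) assume $\lambda/\sigma^2\gtrsim r+\operatorname{rank}X$ to select the rank from $P_XY$. The usual group lasso bound guarantees a useful starting value when $\lambda/\sigma^2\gtrsim q(r+\log p)$.

In the SDR model, the bound in (ii) is of order $q(d+\log p)/(n\lambda)$ once $r\epsilon^2/\lambda\lesssim q\tau'$. This has the form of the optimal rate of Lin et al. (2021), and it does not involve the number of slices.

### 2.5. Choice of tuning parameters

For SDR, Theorem 1 suggests $\gamma=0$ and
$$\theta^2=\{r+C(\sqrt{r\log p}+\log p)\}/n.$$
This choice requires no knowledge of $q$, $\lambda$ or the link function, and it is valid for all $d\lesssim\sqrt{r\log p}+\log p$. The coefficient of $r$ should be exactly one. A larger constant would make $\tau$ of order $r$, and the bound would revert to the group lasso rate.

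For exact dimension selection, take also $\tau\ge C_2dL$, which needs an upper bound on $d$. Start from $\gamma=\sigma\sqrt r$ and double $\gamma$ until (2.8) holds. By Theorem 2(i), the search stops with $\gamma^2\lesssim\sigma^2(r+qL)$, provided that $m$ meets the condition of Theorem 1 at that level.

When $p$ and $r$ are fixed and $\lambda$ stays away from zero, the CISE penalty alone suffices. Letting $L$ grow slowly in Theorem 2 shows that $\Pr(\hat d=d)\to1$ for $\gamma=0$, $\theta\to0$ and $\sqrt n\,\theta\to\infty$.

## 3. Comparison with penalized least squares

The usual convex approach is to minimize
$$\tfrac12\|Y-X\Theta\|_F^2+\mu_1\|\Theta\|_{2,1}+\mu_2\|\Theta\|_*+\mu_3\|X\Theta\|_*. \tag{3.1}$$
With $\mu_3=0$, this is the form of the criterion of Zeng, Mai and Zhang (2024). The following bound adapts the subgradient argument of Oymak et al. (2015). It applies in both of our models.

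**Theorem 4.** *Let Assumptions 1 and 2 hold with $m\ge p$ and $d=1$. Suppose that $\Theta_0\ne0$ and $\|\Theta_0\|_{2,1}\ge\frac12\sqrt q\,\|\Theta_0\|_F$. There are constants $c,C>0$ such that, if $r\ge CL$ and $p\ge CqL$, then for all $\mu_1,\mu_2,\mu_3\ge0$ every minimizer $\bar\Theta$ of* (3.1) *satisfies*
$$\|X(\bar\Theta-\Theta_0)\|_F^2\ge c\min(\lambda,\ \sigma^2qr,\ \sigma^2p).$$

For example, let $r=q^2$, $p=q^3$ and $\lambda\ge\sigma^2q^3$. Even with the best data-dependent tuning, (3.1) has error at least of order $\sigma^2q^3$. Convex CISE has error $O(\sigma^2q^2\sqrt{\log q})$.

One could instead use the group lasso only to screen variables, and reduce the rank afterwards. This works for orthogonal predictors, but it can fail under mild correlation.

**Proposition 3.** *Consider the regression model with $\sigma=1$ and $q$ even. Let $N$ be block diagonal, with $q/2$ blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ followed by $I_{p-q}$. In each of the small blocks, let the rows of $\Theta_0$ be $\sqrt r\,u$ and $-\sqrt r\,u/2$, where $u$ is a fixed unit vector. Let the other rows vanish. Suppose that $q$, $p-q$ and $r/\log p$ tend to infinity.*

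*With probability tending to one, at every penalty level the group lasso either selects at least $(p-q)/3$ irrelevant variables or omits at least $q/5$ relevant ones. In the latter case, every estimate based on the selected variables has squared prediction error at least $qr/40$.*

In this example, Theorem 1 shows that convex CISE has error $o(qr)$. It therefore omits only $o(q)$ relevant variables, while selecting $O(q+\sqrt r)$ in all. By Theorem 3, a second run has error $O(r+q\log p)$.

## 4. Discussion

The two ingredients of CISE play different parts in (2.4). Coordinate independence makes the program convex, and the orthogonality constraint controls the rank.

The results have several limits. They concern the square-root criterion (2.2), and we do not claim that (2.1) has a convex equivalent. The statistical theory covers SIR and PFC, but not second-moment methods. Theorem 1 controls the size of the selected set without asserting that $\hat S=S$. Theorem 4 bounds the error of the fitted matrix and does not address its column space. The tuning constants depend on $\kappa$ and have not been calibrated numerically.

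Finally, the term $q\sqrt{r\log p}$ in (2.7) is absent from the minimax rate. For orthogonal predictors it is the familiar cost of thresholding row norms [Johnstone and Lu (2009)]. The connection with sparse principal components [Berthet and Rigollet (2013)] suggests a computational obstacle to removing it for weak signals, but we prove no such lower bound.

## Appendix

Throughout, $C$ denotes a constant depending only on $\kappa$, or on $K$ in the proof of Proposition 2. We write $\langle A,A'\rangle=\operatorname{tr}(A^TA')$ and $\sigma_i(A)$ for the $i$th singular value. We use the bound $\|GA\|_{(k)}\le\|G\|\,\|A\|_{(k)}$ without comment.

For a solution, put
$$R=B-N\hat\Theta,\qquad w_j=\min(\|\hat V_j\|/\theta,\ 1/\gamma),$$
with $1/0=\infty$. Since $h'(t)=\max(\theta,\gamma t)$ for $t>0$, the last condition in (2.5) gives
$$\hat V_j=w_jR_j,\qquad \|R_j\|\ge\theta\ \text{ if } w_j>0,\qquad \|R_j\|\le\theta\ \text{ if } w_j<1/\gamma. \tag{A.1}$$
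It follows from (2.5) and (A.1) that
$$\hat\Theta^TN\hat\Theta=\hat\Lambda^2,\qquad \langle\hat\Theta_j,R_j\rangle=w_jR_j^T\hat\Lambda R_j\ge0. \tag{A.2}$$
In particular, $\operatorname{rank}\hat\Theta=\operatorname{rank}X\hat\Theta=\hat d$, and $\|X\hat\Theta\|_*=\operatorname{tr}\hat\Lambda=\langle X\hat V,X\hat\Theta\rangle$.

**Proof of Proposition 1.** On the feasible set, $\langle B,V\rangle=\langle Y,XV\rangle\le\|Y\|_*$, and $\phi$ is coercive. Hence a minimizer exists. Since $V=0$ is strictly feasible, a multiplier exists as well. The solutions are exactly the saddle points, over $V$ and $\Lambda\succeq0$, of the convex–concave function
$$-\langle B,V\rangle+\phi(V)+\tfrac12\operatorname{tr}\{\Lambda(V^TNV-I_r)\}. \tag{A.3}$$

(i) Let $f$ be the objective in (2.4), and let $Q$ be the objective in (i). The feasible set and $\phi$ are invariant under $V\mapsto VO$. By (2.3), every feasible $V$ satisfies
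$$Q(V)=\min_Of(VO)\ge f(\hat V)\ge Q(\hat V).$$

(ii) For any $\Theta$, let $R'=B-N\Theta$. Since $\|X\hat V\|\le1$,
$$\|X\Theta\|_*-\|X\hat\Theta\|_*\ge\langle X\hat V,X(\Theta-\hat\Theta)\rangle=\sum_jw_j\langle R_j,R_j-R'_j\rangle\ge\sum_j\frac{w_j}2(\|R_j\|^2-\|R_j'\|^2).$$
Because $0\le w_j\le1/\gamma$, we have $\psi(u)\ge w_j(\|u\|^2-\theta^2)/2$ for all $u$. By (A.1), equality holds at $u=R_j$. The last sum is therefore at least $\sum_j\{\psi(R_j)-\psi(R_j')\}$.

(iii) By (2.5), $\hat V^TN\hat VW=W$, so $\hat VW$ satisfies the constraint in (2.2). Also $R(I-WW^T)=B(I-WW^T)$. Hence
$$\|W^TR_j\|^2=\|R_j\|^2-(M-M_1)_{jj}\le\theta^2-(M-M_1)_{jj},$$
with equality when $w_j>0$. Thus $\theta_j$ is real, and $W^TR_j$ is a subgradient of $\theta_j\|\cdot\|$ at $(\hat VW)_j=w_jW^TR_j$. Finally,
$$RW=BW-N(\hat VW)(W^T\hat\Lambda W).$$
So $(\hat VW,W^T\hat\Lambda W)$ satisfies (2.5) for the matrix $BW$ and the weighted penalty. The argument for (i) completes the proof. $\square$

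**Proof of Proposition 2.** We first justify the remark on condition 1 of the SDR model. If $x$ is normal, then $z$ is independent of $V_0^Tx$, and $y$ is independent of $z$ given $V_0^Tx$. This gives the condition.

In the PFC model, $x=\mu+\Gamma\nu(y)+\eta$, where $\eta\sim N(0,\Sigma_\eta)$ is independent of $y$, and $V_0$ spans the columns of $\Sigma_\eta^{-1}\Gamma$. The matrices $\Gamma$, $\Sigma_\eta V_0$ and $\Sigma V_0$ have the same column space, which $I-\Sigma V_0V_0^T$ annihilates. So $z=(I-\Sigma V_0V_0^T)\eta$ is normal and uncorrelated with $V_0^T\eta$, and the condition follows.

Now consider the SDR model. We may assume that $Ex=0$ and $\Sigma_{jj}=1$. For $n$ independent copies of a sub-Gaussian vector in $\mathbb R^k$ and $k+t\le n$, the sample second-moment matrix is within $C\sqrt{(k+t)/n}$ of its mean in spectral norm, with probability at least $1-2\exp(-t)$ [Vershynin (2012), Theorem 5.39 and Remark 5.40]. Apply this to $(1,x_T)$ with $t=3|T|L$, and note that
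$$\sum_{T\ne\emptyset}\exp(-3|T|L)\le\sum_{k\ge1}\exp(-2kL)\le\exp(-L). \tag{A.4}$$
With the stated probability, the sample covariance matrix of $x_T$ is then within $C\sqrt{|T|L/n}$ of $\Sigma_{TT}$ for all $|T|\le m$. This gives Assumption 1, and also $|s_j^{-2}-1|\le C\sqrt{L/n}$ for all $j$.

Let $Z$ be the matrix with rows $z_i$, and put $\mathcal E=(I-P_U)Y$. The columns of $\mathcal E$ are centered and orthogonal to $U$. Hence
$$e=\sigma\operatorname{diag}(1/s_j)\,G,\qquad G=Z^T\mathcal E.$$
Condition on all the pairs $(V_0^Tx_i,y_i)$. This fixes $\mathcal E$, and we choose $W_0$ as a function of these pairs. Then $G$ has the law of $\Psi^{1/2}\Xi\Omega^{1/2}$, where $\Xi$ has independent standard normal entries and
$$\Psi=\Sigma-\Sigma V_0V_0^T\Sigma,\qquad \Omega=I_r-Y^TP_UY.$$
The eigenvalues of $\Omega$ lie in $[0,1]$, and at least $r-d$ of them equal one. The matrix $(\Sigma-\Psi)_{TT}$ has rank at most $d$ and lies between $0$ and $\Sigma_{TT}$. Thus, for $|T|\le m$,
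$$\Psi_{jj}\le1,\qquad\|\Psi_{TT}\|\le C,\qquad \sum_{j\in T}(1-\Psi_{jj})\le Cd. \tag{A.5}$$
The regression model has the same representation, with $s_j=1$, $\Psi=N$ and $\Omega=I_r$. The rest of the proof covers both models.

The variable $\|G_j\|^2$ lies stochastically between $\Psi_{jj}\chi^2_{r-d}$ and $\chi^2_r$. We have $|\chi_k^2-k|\le2\sqrt{kt}+2t$ with probability at least $1-2\exp(-t)$ [Laurent and Massart (2000), Lemma 1]. Take $t=3L$. In the SDR model $r<n$, so $r|s_j^{-2}-1|\le C\sqrt{rL}$. Therefore, simultaneously for all $j$,
$$\Psi_{jj}r-C\ell\le\|e_j\|^2/\sigma^2\le r+C\ell.$$
With (A.5), this proves (a) and (b).

For a standard normal $|T|\times r$ matrix $\Xi$, the functions $\|\Xi\|_{(k)}$ and $\|\Xi\Omega^{1/2}W_0\|_F$ are 1-Lipschitz in the Frobenius norm. Their means are at most $\sqrt k(\sqrt r+\sqrt{|T|})$ and $\sqrt{d|T|}$, respectively. By Gaussian concentration, each exceeds its mean by more than $\sqrt{6|T|L}$ with probability at most $\exp(-3|T|L)$. Parts (c) and (d) follow from (A.4) and (A.5). $\square$

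The main step is the following lemma. Its final part uses a continuity argument modeled on that of Zhang and Huang (2008), arranged so that solutions need not be unique.

**Lemma 1.** *Let Assumption 1 hold, and write $\theta^2=\nu+g$ with $\nu\ge0$ and $g>0$. Suppose that, for some $a,b\ge0$,*
$$\|e_T\|_{(d)}^2+\sum_{j\in T}\big|\|e_j\|^2-\nu\big|\le a+b|T|\qquad\text{whenever }|T|\le m. \tag{A.6}$$
*Suppose also that one of the following holds:*

(I) $\max_j\|e_j\|\le\theta$;

(II) *$Y$ has $d$ columns and $\gamma=0$.*

*Put $H=qg+a+d\gamma^2$. There is a constant $C_0\ge1$ such that, if $g\ge C_0b$ and $m>C_0H/g$, every solution satisfies*
$$\|X(\hat\Theta-\Theta_0)\|_F^2\le C_0H,\qquad |S\cup\hat S|\le C_0H/g.$$

**Proof.** Put
$$D=\hat\Theta-\Theta_0,\qquad \Delta=XD,\qquad \xi=\|\Delta\|_F,\qquad \delta=X^T\Delta,$$
so that $R=e-\delta$.

*Step 1: the error has nearly low rank.* We claim that
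$$\sum_j(\|R_j\|^2-\theta^2)_+\le2\gamma\sqrt d\,\xi,\qquad |\langle A,\Delta\rangle|\le2\|A\|_{(d)}\,\xi\quad\text{for all } A. \tag{A.7}$$
In case (II), the first inequality follows from (A.1), and the second from the Cauchy–Schwarz inequality.

In case (I), $\psi(e_j)=0$ for all $j$. Proposition 1(ii) therefore gives
$$\|X\Theta_0+\Delta\|_*+\sum_j\psi(R_j)\le\|X\Theta_0\|_*.$$
By the inequality of Mirsky (1960), $\|X\Theta_0+\Delta\|_*\ge\sum_i|\sigma_i(X\Theta_0)-\sigma_i(\Delta)|$. Since $X\Theta_0$ has rank at most $d$,
$$\sum_j\psi(R_j)+\sum_{i>d}\sigma_i(\Delta)\le\sum_{i\le d}\sigma_i(\Delta)\le\sqrt d\,\xi.$$
This proves the first inequality in (A.7). By von Neumann's trace inequality,
$$|\langle A,\Delta\rangle|\le\sum_i\sigma_i(A)\sigma_i(\Delta)\le\|A\|_{(d)}\xi+\sigma_d(A)\sqrt d\,\xi\le2\|A\|_{(d)}\xi,$$
which proves the second.

*Step 2: a bound for sets of size at most $m$.* Define
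$$\mathcal A=S\cup\hat S,\qquad \mathcal B=S\cup\{j:\|R_j\|\ge\theta\}.$$
By (A.1), $\mathcal A\subseteq\mathcal B$. Suppose that $\mathcal A\subseteq T\subseteq\mathcal B$ and $|T|\le m$. Put $J=T\setminus S$ and $\zeta=a+b|T|$. For any $I\subseteq T$, (A.6) and (A.7) give
$$|\langle e_I,\delta_I\rangle|=|\langle X_Ie_I,\Delta\rangle|\le2\kappa\sqrt\zeta\,\xi. \tag{A.8}$$
We also have the identity
$$\|\delta_j\|^2=\|R_j\|^2-\|e_j\|^2+2\langle e_j,\delta_j\rangle. \tag{A.9}$$
Sum (A.9) over $S$, writing $\|R_j\|^2-\|e_j\|^2=(\|R_j\|^2-\theta^2)+g+(\nu-\|e_j\|^2)$. This yields
$$\|\delta_S\|_F^2\le2\gamma\sqrt d\,\xi+qg+\zeta+4\kappa\sqrt\zeta\,\xi. \tag{A.10}$$

Next, $D$ vanishes outside $T$, and $D_J=\hat\Theta_J$. By the sign property in (A.2),
$$\xi^2=\langle D_S,\delta_S\rangle+\langle D_J,e_J\rangle-\langle\hat\Theta_J,R_J\rangle\le\langle D_S,\delta_S\rangle+\langle D_J,e_J\rangle.$$
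We have $D_T=X_T^+\Delta$ and $\|X_T^+\|\le\kappa$. Hence $\|D_S\|_F\le\kappa\xi$, and $D_J=G\Delta$ for a matrix $G$ with $\|G\|\le\kappa$. Applying (A.7) with $A=G^Te_J$, we obtain
$$\xi\le\kappa\|\delta_S\|_F+2\kappa\sqrt\zeta. \tag{A.11}$$
Square (A.11) and insert (A.10). Since $\xi^2\le\alpha+\beta\xi$ implies $\xi^2\le2\alpha+\beta^2$, it follows that
$$\xi^2\le C(qg+d\gamma^2+\zeta). \tag{A.12}$$

Finally, $\|R_j\|^2\ge\nu+g$ for $j\in J$. Summing (A.9) over $J$ and using (A.6) and (A.8) gives
$$g|J|\le\zeta+\|\delta_J\|_F^2-2\langle e_J,\delta_J\rangle\le\zeta+\kappa^2\xi^2+4\kappa\sqrt\zeta\,\xi.$$
Together with (A.12), this shows that $\xi^2+g|T|\le C'(H+b|T|)$ for a constant $C'\ge1$ depending only on $\kappa$. Take $C_0=2C'$. Since $g\ge C_0b$, we conclude that
$$\xi^2\le C_0H,\qquad |T|\le m_0:=C_0H/g. \tag{A.13}$$

*Step 3: every solution has $|\mathcal A|\le m_0$.* Keep $\gamma$ fixed, and let the penalty level $t$ range over $[\theta,\bar\theta]$, where $\bar\theta=\theta+\|B\|_F$. Let $\mathcal G$ be the set of triples $(t,V,\Lambda)$ such that $(V,\Lambda)$ is a solution at level $t$.

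The set $\mathcal G$ is closed, because (A.3) is jointly continuous in $(t,V,\Lambda)$. It is bounded, because
$$\operatorname{tr}\Lambda+t\|V\|_{2,1}\le\operatorname{tr}\Lambda+\langle R,V\rangle=\langle B,V\rangle\le\|Y\|_*.$$
Its fiber over each $t$ is the saddle set of a convex–concave function, and so is convex and nonempty. It follows that $\mathcal G$ is connected. Indeed, a partition into two nonempty closed sets could not split any fiber, and would therefore project to a partition of $[\theta,\bar\theta]$ into two nonempty compact sets.

Define $\mathcal A$ and $\mathcal B$ at each point of $\mathcal G$, using the level $t$. Raising the level increases $g$, preserves the hypotheses and does not increase $H/g$. So the bound $|T|\le m_0$ from Step 2 is valid throughout $\mathcal G$.

If $|\mathcal A|\le m_0<|\mathcal B|$ at some point, we could choose $T$ between these sets with $|T|=\lfloor m_0\rfloor+1\le m$. This contradicts Step 2. Hence
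$$\{|\mathcal A|\le m_0\}=\{|\mathcal B|\le m_0\}$$
as subsets of $\mathcal G$. The left side is closed, since a nonzero row remains nonzero under small perturbations. The right side is open, since the inequalities $\|R_j\|<t$ also persist. The set contains $(\bar\theta,0,0)$, because $q\le m_0$. By connectedness it is all of $\mathcal G$.

We may therefore take $T=\mathcal A$ in Step 2 at level $\theta$, and (A.13) proves the lemma. $\square$

**Proof of Theorem 1.** By Assumption 2(a)–(c), condition (A.6) holds with
$$\nu=\sigma^2r,\qquad a=2\kappa\sigma^2dr,\qquad b=3\kappa\sigma^2\ell.$$
Here $g=\sigma^2\tau$ and $H\le2\kappa\epsilon^2$. Case (I) holds when $\tau\ge\kappa\ell$. Lemma 1 gives the result with $C_1=3\kappa C_0$. $\square$

**Proof of Theorem 2.** By Theorem 1, $|\hat S|\le m$. Since $\|X\hat V\|\le1$, Assumption 1 gives $\|\hat V_j\|\le\|\hat V\|\le\kappa$. Thus $1/w_j\ge\max(\theta,\gamma)/\kappa$ for $j\in\hat S$.

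Suppose that $\hat d>d$. Then the range of $\hat\Lambda$ contains a unit vector $u$ with $\Theta_0u=0$. Put $v=\hat Vu$. By (2.5), $\|Xv\|=1$, so $\|v\|\ge1/\kappa$. By (A.1), $v_j=w_j(Ru)_j$, and also $Ru=eu-N\hat V\hat\Lambda u$. Hence
$$\frac{\max(\theta,\gamma)}\kappa\|v\|^2\le\sum_{j\in\hat S}\frac{v_j^2}{w_j}=v^TRu=v^Teu-u^T\hat\Lambda u\le\|v\|\,\|e_{\hat S}\|.$$
By Assumption 2(c) with $k=1$,
$$\max(\theta,\gamma)^2\le\kappa^4\|e_{\hat S}\|^2\le2\kappa^5\sigma^2(r+|\hat S|L).$$
Thus (2.8) implies $\hat d\le d$.

(i) Theorem 1 gives
$$\sigma^2|\hat S|L\le C_1\{\sigma^2qL+(dL/\tau)(\sigma^2r+\gamma^2)\}.$$
Under the stated conditions, the right side of (2.8) is at most $(C/C_2)\max(\theta,\gamma)^2$. So (2.8) holds when $C_2$ is large.

(ii) If $C_2>C_1$, then $\|X(\hat\Theta-\Theta_0)\|<\sqrt\lambda$. Hence $\hat d\ge d$, and so $\hat d=d$. Since $\sigma_d(\Theta_0)\ge\sqrt\lambda/\kappa$,
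$$\|P_{\hat\Theta}-P_{\Theta_0}\|_F^2=2\|(I-P_{\hat\Theta})P_{\Theta_0}\|_F^2\le\frac{2\|\hat\Theta-\Theta_0\|_F^2}{\sigma_d(\Theta_0)^2}\le\frac{2\kappa^4\|X(\hat\Theta-\Theta_0)\|_F^2}\lambda. \tag{A.14}$$
Theorem 1 completes the proof. $\square$

**Proof of Theorem 3.** Write $F_0=X\Theta_0$ and $\hat F=X\hat\Theta$. By (A.2), $\hat F\hat W\hat W^T$ is a best approximation to $\hat F$ of rank at most $d$. Therefore
$$\|F_0(I-\hat W\hat W^T)\|_F\le2\|\hat F-F_0\|_F.$$
Put $\omega=\|(I-\hat W\hat W^T)W_0\|_F=\|(I-W_0W_0^T)\hat W\|_F$. For large $C_3$,
$$\omega^2\le4C_1\epsilon^2/\lambda\le1/4,\qquad \sigma_d(W_0^T\hat W)^2\ge1-\omega^2\ge3/4.$$

The second run has target $\Theta_0\hat W$ and noise matrix $e\hat W$, and
$$\|e_T\hat W\|_F\le\|e_TW_0\|_F+\omega\|e_T\|.$$
By Assumption 2(c) and (d), condition (A.6) holds for $e\hat W$ with
$$\nu=0,\qquad a=4\kappa\sigma^2r\omega^2,\qquad b=8\kappa\sigma^2(d+L).$$
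Lemma 1 is deterministic, so the dependence of $\hat W$ on the data causes no difficulty. Apply it in case (II), with $g=\sigma^2\tau'$. Let $\tilde\Theta=\tilde V\tilde\Lambda$, and let $T$ be the union of $S$ and the set of nonzero rows of $\tilde V$. Then $|T|\le m$ and
$$\|X\tilde\Theta-F_0\hat W\|_F^2\le C\sigma^2(q\tau'+r\omega^2),\qquad |T|\le C(q+r/\tau'). \tag{A.15}$$

(i) The error in (A.15) is at most $C\epsilon^2$, while $\sigma_d(F_0\hat W)^2\ge3\lambda/4$. For large $C_3$, the matrix $X\tilde\Theta$ therefore has rank $d$. Then $\tilde\Lambda$ is invertible, and (2.5) gives $\tilde V^TN\tilde V=I_d$. Global optimality follows from Proposition 1(i).

(ii) We have $P_{\tilde V}=P_{\tilde\Theta}$ and $P_{\Theta_0\hat W}=P_{\Theta_0}$. Apply (A.14) to this pair, and use (A.15) and the bound on $\omega^2$.

(iii) Let $P=P_{X\tilde V}$. Since $F_0=F_0\hat W(W_0^T\hat W)^{-1}W_0^T$ and $(I-P)X\tilde\Theta=0$,
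$$\|(I-P)F_0\|_F^2\le\tfrac43\|X\tilde\Theta-F_0\hat W\|_F^2.$$
The range of $P$ has dimension $d$ and lies in the column space of $X_T$. Hence
$$\|P(Y-F_0)\|_F^2\le\|P_{X_T}(Y-F_0)\|_{(d)}^2\le\kappa^2\|e_T\|_{(d)}^2\le\kappa^3\sigma^2\{dr+|T|(d+L)\}.$$
The two left sides add up to $\|PY-F_0\|_F^2$, and (A.15) gives the result. $\square$

**Proof of Theorem 4.** Put $D=\bar\Theta-\Theta_0$, $\xi=\|XD\|_F$ and $\beta=\|\Theta_0\|_F$. Then $\beta/\kappa\le\sqrt\lambda\le\kappa\beta$. We may assume that $\xi\le\sqrt\lambda/(8\kappa^2)$, since otherwise the conclusion holds. In particular, $\|D\|_F\le\beta/8$. Optimality gives
$$e-ND=\mu_1Z_1+\mu_2Z_2+\mu_3X^TZ_3, \tag{A.16}$$
where $Z_1$, $Z_2$ and $Z_3$ are subgradients of $\|\cdot\|_{2,1}$ at $\bar\Theta$, of $\|\cdot\|_*$ at $\bar\Theta$ and of $\|\cdot\|_*$ at $X\bar\Theta$, respectively.

Each subgradient is positively aligned with the target. First,
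$$\langle Z_1,\Theta_0\rangle\ge\|\Theta_0\|_{2,1}-2\|D_S\|_{2,1}\ge\sqrt q\,\beta/4.$$
Next, let $A_0$ have rank one, let $Z$ be a subgradient of the nuclear norm at $A$, and let $A_1$ be a best rank-one approximation to $A$. Then $\langle Z,A_1\rangle=\|A\|$ and $\|A_0-A_1\|_*\le2\sqrt2\|A-A_0\|_F$. Therefore
$$\langle Z,A_0\rangle\ge\|A_0\|_F-4\|A-A_0\|_F.$$
This gives $\langle Z_2,\Theta_0\rangle\ge\beta/2$ and $\langle Z_3,X\Theta_0\rangle\ge\beta/(2\kappa)$.

On the other hand, $\langle e-ND,\Theta_0\rangle\le\beta(\|e_SW_0\|_F+\kappa\xi)$. Taking the inner product of (A.16) with $\Theta_0$ and using Assumption 2(d), we obtain
$$\mu_1\sqrt q+\mu_2+\mu_3\le C(\xi+\sigma\sqrt{qL}).$$
Now $\|Z_1\|_F\le\sqrt p$, and $\|Z_2\|_F$ and $\|Z_3\|_F$ are at most $\sqrt r$. Taking norms in (A.16) gives
$$\|e\|_F\le C\max(\sqrt{p/q},\sqrt r)\,(\xi+\sigma\sqrt{qL}).$$
By Assumption 2(b) with $T=\{1,\dots,p\}$, we have $\|e\|_F^2\ge\sigma^2pr/2$ once $r/L$ and $p$ are large. Hence
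$$\sigma\min(\sqrt{qr},\sqrt p)\le C(\xi+\sigma\sqrt{qL}).$$
Under the stated conditions on $r$ and $p$, the last term can be absorbed into the left side. $\square$

**Proof of Proposition 3.** The group lasso at level $\mu$ has a unique solution, and the problem separates over the blocks of $N$. In a block with indices $(j,k)$,
$$B_j=\tfrac34\sqrt r\,u+e_j,\qquad B_k=e_k.$$
Put $\eta=(1-\mu/\|B_j\|)_+\in[0,1]$. The rows $(\eta B_j,0)$ solve the problem for this block whenever $\|e_k-\eta B_j/2\|\le\mu$. By convexity,
$$\|e_k-\eta B_j/2\|\le\max(\|e_k\|,\|e_k-B_j/2\|).$$
The vector $e_k-B_j/2$ is $N(-\frac38\sqrt r\,u,\frac34I_r)$, so its expected squared norm is $57r/64$. By Gaussian concentration, with probability tending to one its norm is below $\sqrt r$ in every block.

On this event, if $\mu\ge\sqrt r$, the second variable $k$ of a block is omitted whenever $\|e_k\|^2\le r$. If $\mu<\sqrt r$, an irrelevant variable $j$ is selected whenever $\|e_j\|^2\ge r$. These events do not depend on $\mu$, are independent, and have probabilities tending to $1/2$. The law of large numbers gives the two counts.

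Finally, each omitted relevant row has squared norm at least $r/4$, and $N\succeq I_p/2$. This gives the lower bound $qr/40$. $\square$

## References

Bahmani, S. and Romberg, J. (2016). Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. *Inf. Inference* **5**. arXiv:1506.08159.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* **40** 2359–2388.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* **40** 120–145.

Chen, X., Zou, C. and Cook, R. D. (2010). Coordinate-independent sparse sufficient dimension reduction and variable selection. *Ann. Statist.* **38** 3696–3723.

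Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statist. Sci.* **22** 1–26.

Gaynanova, I., Booth, J. G. and Wells, M. T. (2017). Penalized versus constrained generalized eigenvalue problems. *J. Comput. Graph. Statist.* **26**. arXiv:1410.6131.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104** 682–693.

Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms. arXiv:1904.07893.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

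Li, R.-C., Wang, L., Zhang, L.-H. and Bai, Z. (2026). NEPv approach for optimization on Stiefel manifold with the (2,1)-norm regularization. arXiv:2609.26675.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via lasso. *J. Amer. Statist. Assoc.* **114** 1726–1739.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* **30**. arXiv:1403.1922.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* **11** 50–59.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). On the LASSO and its dual. *J. Comput. Graph. Statist.* **9** 319–337.

Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemp. Math.* **443**.

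Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* **61** 2886–2908.

Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. *Adv. Neural Inf. Process. Syst.* **27**.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* **104** 97–110.

Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: Optimal rates and adaptive estimation. *Ann. Statist.* **48** 64–85.

Tan, K. M., Wang, Z., Zhang, T., Liu, H. and Cook, R. D. (2018). A convex formulation for high-dimensional sparse sliced inverse regression. *Biometrika* **105** 769–782.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge Univ. Press.

Yu, M., Gupta, V. and Kolar, M. (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. *Electron. J. Stat.* **14**. arXiv:1802.06967.

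Zeng, J., Mai, Q. and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. *J. Amer. Statist. Assoc.* **119** 343–355.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567–1594.
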